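\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\Harm}{\operatorname{Harm}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Harmonic Sampling for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
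Given the row norms of the factors of a third-order tensor, which entries should one sample? We show that only the order of the row norms matters: sort them, and keep entry $(i,j,k)$ with probability $\min\{1,m/(ijk)\}$. For every sequence of row norms, this rule is optimal up to polylogarithmic factors, among all sampling schemes including correlated ones, for three tasks: {\em (a) sparsification} of a moment tensor in spectral norm, {\em (b) completion} of an orthogonal tensor by nuclear norm minimization, and {\em (c) factor preservation}, that is, supporting a sparse tensor that retains the factors exactly. In (b) and (c) the competing scheme must tolerate a relative error of $1/\mathrm{polylog}(n)$ in the row norms. The optimal number of entries in (b) and (c) has sharp transitions. For a rank-one tensor whose factor has one large coordinate and is otherwise flat, it is $\widetilde\Theta(n)$ if that coordinate carries more than a quarter of the squared norm, and $\widetilde\Theta(n^{1.5})$ if it carries less.
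\end{abstract}

\section{Introduction}

Third-order tensors arise as moments of data and as tables of three-way measurements. They have $n^3$ entries, so one would like to compute, observe or store only a few of them. Uniform sampling suits tensors whose factors are spread evenly over the coordinates. It does poorly when, for example, the coordinates follow a power law.

For such tensors Bhojanapalli and Sanghavi~\cite{BS} proposed biasing the sample by row norms. They use cubes of the row norms of the data matrix for sparsification, and $3/2$-th powers of the row norms of the factor matrix for completion. They support the exponent $3/2$ with an example on which four other distributions do badly. This suggests a question that, to our knowledge, has not been studied. {\em For a given sequence of row norms, what is the best way to sample, and how many entries does it need?}

\head{Our contributions:} Label the coordinates in decreasing order of row norm. {\em Harmonic sampling}, written $\Omega\sim\Harm(m)$, puts each triple in $\Omega$ independently with probability
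\begin{equation}\label{eq:harm}
p_{ijk}=\min\Big\{1,\frac{m}{i\,j\,k}\Big\}.
\end{equation}
Thus $\Ex|\Omega|\le m(1+\log n)^3$. The rule ignores the values of the row norms, yet it competes with every scheme that is tailored to them.
\begin{itemize}
\item {\it Sparsification from samples:} For $\T=\sum_l X_l^{\otimes3}$ we give an explicit formula, in terms of the row norms of $X$, for the worst-case spectral error of the best sparse approximation. A two-pass algorithm based on~\eqref{eq:harm} attains it, up to logarithmic factors in size and error (Theorem~\ref{thm:sparse}).

\item {\it Exact completion:} Suppose that some random set of expected size $m$, with arbitrary dependence between its elements, lets nuclear norm minimization recover each orthogonal tensor whose squared row norms are at most $(1+\delta)\ell_i$. Then harmonic sampling recovers each one whose squared row norms are at most $\ell_i$ from $m(\log n/\delta)^{O(1)}$ entries (Theorem~\ref{thm:main}). Nothing is lost in the rank or the condition number. This is our main result. Its proof reduces the sample complexity to a convex problem about a tensor of side $O(\log n/\delta)$, and the answer can be far below the known bounds. For the rank-one tensor with factor $u_i\propto i^{-1/2}$ it is $\widetilde\Theta(n)$, while the bound of~\cite{BS} is $\widetilde\Theta(n^{1.5})$.

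\item {\it Exact factor preservation:} The same sample supports a tensor that has the spectral norm of $\T$, has the same best rank-one approximations, and has all factors of $\T$ as singular vectors. It is again optimal (Theorem~\ref{thm:sur}). This tensor can be sparser, by a factor of nearly $\sqrt n$, than any good spectral approximation of $\T$.
\end{itemize}

The lower bounds for completion concern nuclear norm minimization, which is NP-hard in general. Other decoders can use fewer entries. The lower bounds for the other two tasks involve no algorithm. We treat real tensors of order three and do not optimize powers of $\log n$.

Section~\ref{sec:back} reviews earlier work and fixes notation. Sections~\ref{sec:sparse}, \ref{sec:comp} and~\ref{sec:sur} treat the three tasks in turn. The theorems are proved in the appendix.

\section{Background}\label{sec:back}

\head{Tensor Sparsification:} Nguyen, Drineas and Tran~\cite{NDT} obtain spectral error $\epsilon\|\T\|_F$ from $\widetilde O(n^{1.5}/\epsilon^2)$ entries. Xia and Yuan~\cite{XY} reduce this to $\widetilde O(n^{1.5}/\epsilon+n/\epsilon^2)$, and Zhou and Zhu~\cite{ZZ} sharpen the logarithmic factors. These samplers read the tensor. For $\T=\sum_lX_l^{\otimes3}$, the sampler of~\cite{BS} reads only $X$, and it has error $\epsilon\sqrt n\sum_i\|X^i\|^3$ with $\widetilde O(n^{1.5}/\epsilon^2)$ entries.

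\head{Tensor Completion:} Under incoherence assumptions, $\widetilde O(n^{1.5})$ uniform entries suffice at constant rank for alternating minimization~\cite{JO} and for sum-of-squares~\cite{PS}. For nuclear norm minimization, Yuan and Zhang~\cite{YZ} prove the bound $\widetilde O(\sqrt r\,n^{1.5}+nr^2)$, assuming incoherence and an entrywise bound on a dual tensor. The closest result to ours is in~\cite{BS}. It recovers a symmetric orthogonal tensor with factor matrix $U$, rank $r$ and condition number $\kappa$ by alternating least squares from
\begin{equation}\label{eq:BS}
\widetilde O\Big(n\big(\textstyle\sum_i\|U^i\|^{3/2}\big)^2r^3\kappa^4\Big)
\end{equation}
entries. Structured patterns such as whole fibers~\cite{Zh} and wedges~\cite{LMSZ} reach nearly linear size with decoders designed for them. Our main theorem shows that, for nuclear norm minimization, such correlations save at most polylogarithmic factors.

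\head{Matrix Completion:} Leverage score sampling completes any rank-$r$ matrix from $O(nr\log^2n)$ entries~\cite{CBSW}. Hariri~\cite{Ha} determines the optimal logarithms for independent and for correlated patterns, in the worst case over the scores. For matrices, $\widetilde O(nr)$ entries suffice whatever the scores are. For tensors we will see that the power of $n$ depends on them.

\head{Techniques:} We use the golfing scheme of Gross~\cite{Gr}, and our passage from a dual certificate to recovery follows~\cite{YZ}. The usual scheme samples a subgradient that lies in the span of the factors. We sample a different subgradient, which is far from that span and avoids the expensive parts of the tensor. Lemma~\ref{lem:contr}, which builds it, is a quantitative relative of interpolation by triangular operators~\cite{La}. The Hadamard product step in Appendix~\ref{app:sparse} is the tensor form of an argument used for positive semidefinite matrices in~\cite{BDM}.

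\head{Notation:} For a matrix $U$ we write $U^i$ for a row, $U_l$ for a column, and $U^E$ for the submatrix with rows in $E$. We identify a tensor with its trilinear form, and $\T(I,y,z)$ is the vector with entries $\T(e_i,y,z)$. A fiber is a vector obtained by fixing two indices. The spectral norm $\|\T\|$ is the maximum of $\T(x,y,z)$ over unit vectors. It bounds every entry and the length of every fiber. For symmetric $\T$ the maximum is attained with $x=y=z$, by Banach's theorem~\cite{Ba}. The nuclear norm $\|\cdot\|_*$ is the dual norm, and $\circ$ is the entrywise product. The tensor $R_\Omega(\T)$ equals $\T_{ijk}/p_{ijk}$ on $\Omega$ and zero elsewhere.

Logarithms are natural, $C$ denotes absolute constants, and $n$ exceeds an absolute constant. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

\section{Tensor Sparsification from Samples}\label{sec:sparse}

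Let $X\in\R^{n\times d}$ and $\T=\sum_{l=1}^dX_l\otimes X_l\otimes X_l$. We want a sparse approximation of $\T$ without forming $\T$.

\head{Algorithm:} \{{\it Input:} $X$ and a budget $1\le m<n^3$; {\it Output:} a sparse tensor $\widehat\T$.\}
\begin{itemize}
\item In the first pass compute $a_i=\|X^i\|$, and relabel so that $a_1\ge\dots\ge a_n$.
\item Draw $\Omega\sim\Harm(8m)$. Discard the triples with $ijk>8m^2$ or $\max(i,j,k)>2m$.
\item In the second pass compute $\widehat\T_{ijk}=\T_{ijk}/p_{ijk}$ on the remaining triples. All other entries are zero.
\end{itemize}
The error is governed by
\[
\varepsilon_m(a)=\max_{ijk>m}\ a_ia_ja_k\sqrt{ijk}\ \min\Big\{1,\ \frac{\sqrt{ijk}}{m}+\sqrt{\frac{\max(i,j,k)}{m}}\Big\}.
\]

\begin{theorem}\label{thm:sparse}
(a) With probability at least $1-n^{-10}$ over $\Omega$, the bound
\[
\|\widehat\T-\T\|\le C\log^6(n)\,\varepsilon_m(a)
\]
holds simultaneously for all data matrices $X$.

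(b) Let $a_1\ge\dots\ge a_n\ge0$ and let $X$ be the single column $a$. Then every tensor $\cS$ with at most $m/2$ nonzero entries has $\|\cS-\T\|\ge\varepsilon_m(a)/6$.
\end{theorem}

\head{Remarks:}

\head{1.} Since $a_i\sqrt i\le\|X\|_F$, we have $\varepsilon_m(a)\le\|X\|_F^3(n^{1.5}/m+\sqrt{n/m})$. Also $\|X\|_F^3\le\sqrt n\sum_ia_i^3$. So the guarantee of~\cite{BS} is already met with $\widetilde O(n^{1.5}/\epsilon+n/\epsilon^2)$ entries.

\head{2.} Uneven row norms give more. If $a_i=i^{-\alpha}$ with $\alpha>1/2$, then $\varepsilon_m(a)\le m^{1/2-\alpha}$ for every $n$.

\head{Computation complexity:} On a product of three dyadic intervals, $p_{ijk}$ varies by a factor of at most $8$. So $\Omega$ can be drawn by geometric skipping and rejection, and the expected running time is $O(\mathrm{nnz}(X)+n\log n+dm\log^3n)$.

\section{Exact Tensor Completion}\label{sec:comp}

A {\em profile} is a sequence $1\ge\ell_1\ge\dots\ge\ell_n>0$ with $r:=\sum_i\ell_i\ge1$. We write $\ell(E)=\sum_{i\in E}\ell_i$. A tensor $\T$ {\em obeys} $\ell$ if its fibers in the three directions lie in the column spans of matrices $U,V,W$ with orthonormal columns and
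\[
\|U^i\|^2,\ \|V^i\|^2,\ \|W^i\|^2\le\ell_i\qquad\text{for all }i.
\]
These matrices have at most $r$ columns. Let $\cO(\ell)$ be the class of orthogonal tensors $\sum_l\sigma_lU_l\otimes V_l\otimes W_l$, with $\sigma_l>0$, whose factor matrices satisfy these bounds.

\head{Algorithm:} From the entries in $\Omega$ we solve
\begin{equation}\label{eq:prog}
\min\|\mathcal X\|_*\quad\text{subject to}\quad\mathcal X_{ijk}=\T_{ijk}\ \text{ for all }(i,j,k)\in\Omega.
\end{equation}

\head{Sampling:} We compare~\eqref{eq:harm} with all distributions on subsets of $[n]^3$. Let $\opt(\ell)$ be the least value of $\Ex|\Omega|$ among those under which each fixed $\T\in\cO(\ell)$ is a minimizer of~\eqref{eq:prog} with probability at least $1/2$. The definitions of $\cO$ and $\opt$ apply equally to $t\ell$ for $t\ge1$.

\begin{theorem}\label{thm:main}
Let $\ell$ be a profile, $0<\delta\le1$ and $\T\in\cO(\ell)$. Let $\Omega\sim\Harm(m)$ with
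\[
m\ge(\log n/\delta)^C\,\opt\big((1+\delta)\ell\big).
\]
Then $\T$ is the unique minimizer of~\eqref{eq:prog} with probability at least $1-n^{-10}$.
\end{theorem}

We prove this by characterizing $\opt$. A {\em model} consists of masses $\mu_1,\dots,\mu_L>0$ with sum $1$ and costs $0<c_1\le\dots\le c_L$. One may picture a unit vector that is constant on each of $L$ blocks, where block $s$ has squared norm $\mu_s$ and $\ell_1$ norm $c_s$. A {\em kernel} for the model is a tensor $\cK\in\R^{L\times L\times L}$ with
\[
\|\cK\|=1=\cK(\sqrt\mu,\sqrt\mu,\sqrt\mu).
\]
Kernels form a convex set. The {\em price} of a kernel is
\[
\Phi(\cK)=\sum_{s_1,s_2,s_3}|\cK_{s_1s_2s_3}|\,\frac{c_{s_1}c_{s_2}c_{s_3}}{\sqrt{\mu_{s_1}\mu_{s_2}\mu_{s_3}}}.
\]
Put $\tau_s=\mu_s+\dots+\mu_L$, $\tau_{L+1}=0$ and $E_s=\{i:i\sqrt{\ell_i}>c_s\}$. For $0<\eta\le1$, the model {\em $\eta$-covers} $\T$ if for all $s\in[L]$,
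\begin{equation}\label{eq:cover}
\|U^{E_s}\|^2,\ \|V^{E_s}\|^2,\ \|W^{E_s}\|^2\le(1-\eta)\tau_{s+1}\qquad\text{and}\qquad\ell(E_s)\le r\tau_{s+1}.
\end{equation}
Since $\|U^E\|^2\le\ell(E)$, the model $\eta$-covers every tensor obeying $\ell$ whenever
\begin{equation}\label{eq:cover2}
\ell(E_s)\le(1-\eta)\tau_{s+1}\qquad\text{for all }s\in[L].
\end{equation}
Theorem~\ref{thm:main} follows at once from the next two results and the inequality $\opt(\ell)\le\opt((1+\delta)\ell)$.

\begin{theorem}\label{thm:upper}
Let $\T$ obey $\ell$, and let $\cK$ be a kernel for a model with $L$ levels that $\eta$-covers $\T$. Suppose that $\T\in\cO(\ell)$, or that $\cK$ has nonnegative entries. Let $\Omega\sim\Harm(m)$ with
\begin{equation}\label{eq:m}
m\ge(L\log n/\eta)^C\,\big(\Phi(\cK)+nr^2\big).
\end{equation}
Then $\T$ is the unique minimizer of~\eqref{eq:prog} with probability at least $1-n^{-10}$.
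\end{theorem}

\begin{theorem}\label{thm:lower}
Every profile has $\opt(\ell)\ge nr^2/18$. For each $0<\delta\le1$ there is a model with $L\le C\log(n)/\delta$ that satisfies~\eqref{eq:cover2} with $\eta=\delta/6$ and has a kernel with
\[
\Phi(\cK)\le C\delta^{-9/2}\opt\big((1+\delta)\ell\big).
\]
\end{theorem}

\head{Remarks:}

\head{1.} Take $L=1$, $c_1=\max_ii\sqrt{\ell_i}$ and $\cK=1$. Then every tensor obeying $\ell$, orthogonal or not, is recovered from
\begin{equation}\label{eq:one}
\widetilde O\big(\max_i\,(i\sqrt{\ell_i})^3+nr^2\big)
\end{equation}
entries. Both terms are at most $n(\sum_i\ell_i^{3/4})^2$, because $i\ell_i^{3/4}$ and $r$ are at most $\sum_j\ell_j^{3/4}$. So even the trivial model gives the bound~\eqref{eq:BS} without the factor $r^3\kappa^4$, although with a slower decoder.

\head{2.} The factor $1+\delta$ rarely matters. The function $g(x)=\log\opt(e^x\ell)$ is nondecreasing with values in $[0,3\log n]$, so $\int_0^1(g(x+\delta)-g(x))\,dx\le3\delta\log n$. For $\delta=\log^{-2}n$ we get $\opt((1+\delta)e^x\ell)\le2\opt(e^x\ell)$ for all $x\in[0,1]$ outside a set of measure $O(1/\log n)$.

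\subsection{Discussion}\label{sec:disc}

We now compute $\opt$ for three families of profiles. Harmonic sampling attains each upper bound.

For unit vectors $x,y,z$, a {\em certificate} for $x\otimes y\otimes z$ is a tensor $\cG$ with $\|\cG\|=1=\cG(x,y,z)$. These are the subgradients of $\|\cdot\|_*$ at that point. Hence $x\otimes y\otimes z$ minimizes~\eqref{eq:prog} if and only if $\Omega$ supports a certificate. Every certificate satisfies
\begin{equation}\label{eq:cert}
|\cG_{ijk}|\le1\qquad\text{and}\qquad\cG(I,y,z)=x,
\end{equation}
the second by equality in Cauchy--Schwarz. The same identity holds in the other two directions.

\begin{claim}\label{cl:flat}
Every profile has $\opt(\ell)=\widetilde O((nr)^{1.5})$. This is tight for $\ell_i=r/n$.
\end{claim}

\begin{proof}
The upper bound is~\eqref{eq:one}, since $\ell_i\le r/i$ and $r\le n$. For the lower bound, let $x,y,z$ be the normalized indicators of independent uniform subsets of size $N=\lceil n/r\rceil$. If $\Omega$ supports a certificate, then $\sum_\Omega x_iy_jz_k\ge1$. Since $\Ex x_i=\sqrt N/n\le\sqrt{2/(nr)}$, taking expectations gives $\Ex|\Omega|\ge\frac12(nr/2)^{1.5}$.
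\end{proof}

\begin{claim}\label{cl:two}
Fix $0<\theta<1$ and let $1\le h\le(1-\theta)n$. Let $\ell_i=(1-\theta)/h$ for $i\le h$, and $\ell_i=\theta/(n-h)$ for $i>h$. Then, with constants depending on $\theta$,
\[
\opt(\ell)=\begin{cases}
\widetilde\Theta(n+h\sqrt n)&\text{if }\theta<1/3,\\
\widetilde\Theta(n\sqrt h)&\text{if }1/3<\theta<3/4,\\
\widetilde\Theta(n^{1.5})&\text{if }\theta>3/4.
\end{cases}
\]
The lower bounds hold for every set that recovers the single tensor $u^{\otimes3}$, where $u_i=\sqrt{\ell_i}$.
\end{claim}

\begin{proof}
Here $r=1$, so $i\sqrt{\ell_i}\le\sqrt i$. A model with costs $(\sqrt h,\sqrt n)$ and $\mu_2>\theta$ therefore satisfies~\eqref{eq:cover2}. We specify symmetric kernels by their cubic forms at $v=(\cos\phi,\sin\phi)$, so that Banach's theorem gives their norms.
\begin{itemize}
\item For $\mu=(\frac23,\frac13)$ take $\frac{3\sqrt3}{2}v_1^2v_2$. Its maximum is $1$, attained at $\sqrt\mu$, and its price is $O(h\sqrt n)$.
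\item For $\mu=(\frac14,\frac34)$ take $3v_1v_2^2-v_1^3=-\cos3\phi$. Its maximum is $1$, attained at $\sqrt\mu$, and its price is $O(n\sqrt h)$.
\end{itemize}
Theorem~\ref{thm:upper} and Claim~\ref{cl:flat} now give the three upper bounds.

For the lower bounds, let $\Omega$ support a certificate $\cG$ for $u^{\otimes3}$. By~\eqref{eq:cert}, $|\Omega|\ge n$. Let $f$ and $g$ be the normalized restrictions of $u$ to $\{i\le h\}$ and $\{i>h\}$. Put $u_\phi=f\cos\phi+g\sin\phi$, so that $u=u_{\phi_0}$ with $\phi_0=\arcsin\sqrt\theta$. The function
\[
\psi(\phi)=\cG(u_\phi,u_\phi,u_\phi)=\sum_{t=0}^3k_t\cos^{3-t}\phi\,\sin^t\phi
\]
satisfies $|\psi|\le1$ and $\psi(\phi_0)=1$. If $\Omega_t$ is the set of triples in $\Omega$ with exactly $t$ indices above $h$, then
\begin{equation}\label{eq:kt}
|k_t|\le|\Omega_t|\,\|f\|_\infty^{3-t}\|g\|_\infty^t.
\end{equation}
We make three observations.
\begin{itemize}
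\item We have $(k_1,k_2,k_3)\ne0$, since otherwise $|\psi(0)|>\psi(\phi_0)$.
\item If $\theta>1/3$, then $(k_2,k_3)\ne0$. Otherwise $\psi(\phi_0)\ge|\psi(-\phi_0)|$ forces $k_0,k_1\ge0$. Both $\cos^3\phi$ and $\cos^2\phi\sin\phi$ have negative derivative at $\phi_0$, which contradicts $\psi'(\phi_0)=0$.
\item If $\theta>3/4$, then $k_3\ge\cos(3(\frac\pi2-\phi_0))>0$. This is a case of a lemma of M.~Riesz. The cubic form $\psi(\phi_0+t)-\cos3t$ has a double zero at $t=0$, so it equals $(A\cos t+B\sin t)\sin^2t$. The first factor is nonnegative at $t=\pm\pi/3$, and hence between these points. Take $t=\frac\pi2-\phi_0<\frac\pi6$.
\end{itemize}
The cubic forms with $|\psi|\le1$ and $\psi(\phi_0)=1$ form a compact set. So in each case some listed coefficient is bounded away from zero in terms of $\theta$. Since $\|f\|_\infty=h^{-1/2}$ and $\|g\|_\infty\le(\theta n)^{-1/2}$, the bounds follow from~\eqref{eq:kt}.
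\end{proof}

The bound~\eqref{eq:BS} is $\widetilde\Theta(n^{1.5})$ throughout this family. The distribution behind it, which is proportional to $(\ell_i\ell_j)^{3/4}+(\ell_j\ell_k)^{3/4}+(\ell_k\ell_i)^{3/4}$, is itself suboptimal for~\eqref{eq:prog}. For $h=1$ and $\theta=1/2$ it gives mass $O(n^{-1/4})$ to triples containing the index $1$. By~\eqref{eq:kt} it needs a sample of order at least $n^{5/4}$, while harmonic sampling needs $\widetilde O(n)$.

The same kernels work at higher rank. Let $\T$ be symmetric, with $\ell_i=\|U^i\|^2>0$, and use the costs $(\sqrt{rh},\sqrt{rn})$ in~\eqref{eq:cover}. If $\T$ is orthogonal and $\|U^{\{i>h\}}\|^2\le\theta<3/4$, then $\widetilde O(r^{1.5}n\sqrt h+nr^2)$ entries suffice. For $\theta<2/3$ orthogonality is not needed, because the first kernel above is nonnegative and its two levels can be exchanged.

\begin{claim}\label{cl:power}
Fix $\alpha\ge0$, and let $\ell_i\propto i^{-2\alpha}$ with $r=1$. Then $\opt(\ell)=\widetilde\Theta(n^{1.5})$ for $\alpha<1/2$, and $\opt(\ell)=\widetilde\Theta(n)$ for $\alpha\ge1/2$.
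\end{claim}

\begin{proof}
Let $\alpha<1/2$. Split $u=\sqrt\ell$ at $h=\lceil\epsilon n\rceil$, where $\epsilon=\epsilon(\alpha)>0$ is so small that $\ell([h])\le1/5$ for large $n$. Then $\|g\|_\infty=O(n^{-1/2})$. The third observation above and~\eqref{eq:kt} give the lower bound, and Claim~\ref{cl:flat} gives the upper bound.

Let $\alpha\ge1/2$. The lower bound is in Theorem~\ref{thm:lower}. For the upper bound take $\mu_s=1/3$ and $c_s=3n^{s/6}$ for $s=1,2,3$. Then $E_s\subseteq\{i>9n^{s/3}\}$, so $E_3$ is empty. For $s=1,2$ we have $\sum_{9n^{s/3}<i\le n}1/i\le\tau_{s+1}\log n-1$. This gives~\eqref{eq:cover2} with $\eta=1/\log n$ when $\alpha=1/2$, and increasing $\alpha$ only decreases the mass of each set $\{i>x\}$. The cubic form $3\sqrt3\,v_1v_2v_3$ defines a kernel, by the AM--GM inequality and Banach's theorem. (This is the $3\times3$ case of the permanent inequality in~\cite{CLL}.) Its price is $O(c_1c_2c_3)=O(n)$.
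\end{proof}

\section{Exact Factor Preservation}\label{sec:sur}

A sparse approximation is often only a means of keeping the factors, so one may ask for this directly. Call $\cS$ an {\em exact surrogate} of an orthogonal tensor $\T$ if $\|\cS\|=\|\T\|$ and, for every $l$,
\[
\cS(I,V_l,W_l)=\sigma_lU_l,\qquad\cS(U_l,I,W_l)=\sigma_lV_l,\qquad\cS(U_l,V_l,I)=\sigma_lW_l.
\]
Every component of $\T$ is then a fixed point of the power method on $\cS$. Let $\sur(\ell)$ be the least expected size of a random set that, for each fixed $\T\in\cO(\ell)$, supports an exact surrogate with probability at least $1/2$.

\begin{theorem}\label{thm:sur}
Let $\T\in\cO(\ell)$, $0<\delta\le1$ and $\Omega\sim\Harm(m)$. Suppose that $m\ge(\log n/\delta)^C\sur((1+\delta)\ell)$, or that the hypotheses of Theorem~\ref{thm:upper} hold. Then, with probability at least $1-n^{-10}$, $\Omega$ supports an exact surrogate that has the same best rank-one approximations as $\T$. Moreover, Theorem~\ref{thm:lower} and Claims~\ref{cl:flat}--\ref{cl:power} hold with $\sur$ in place of $\opt$.
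\end{theorem}

\head{Remarks:}

\head{1.} Take $\T=u^{\otimes3}$ from Claim~\ref{cl:two} with $h=1$ and $\theta<3/4$. It has an exact surrogate with $\widetilde O(n)$ entries. By Theorem~\ref{thm:sparse}(b), every tensor with at most $n^{1.5}/2$ nonzero entries is at spectral distance at least $\theta^{1.5}/6$ from it.

\head{2.} The support of the surrogate is chosen from the order of the row norms alone. Its values are computed from the factors.

\appendix
\section{Concentration results}

We use the matrix Bernstein inequality in the following form.

\begin{lemma}[\cite{Tr}]\label{lem:bern}
Let $X_t$ be independent mean-zero matrices with both dimensions at most $n^3$, and let $\rho\log n\le1$. Suppose that $\|X_t\|\le B\rho$ for all $t$, and that $\|\sum\Ex X_tX_t^T\|$ and $\|\sum\Ex X_t^TX_t\|$ are at most $B^2\rho$. Then $\|\sum X_t\|\le CB\sqrt{\rho\log n}$ with probability at least $1-n^{-20}$.
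\end{lemma}

For scalars and vectors, the variance condition follows from $\sum\Ex\|X_t\|^2\le B^2\rho$.

\begin{lemma}\label{lem:tens}
Let $\cZ\in\R^{n\times n\times n}$ have independent mean-zero entries bounded by $\beta$, and let the variances along each fiber sum to at most $v^2$. Then $\|\cZ\|\le C(v+\beta)\log^3n$ with probability at least $1-n^{-20}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest length of a fiber, and let $q=20\log n$. Theorem~2 of~\cite{NDT}, with $\lambda=\log^4(n)/n$ as in their Corollary~4, gives
\[
(\Ex\|\cZ\|^q)^{1/q}\le C\log^{5/2}(n)\,(\Ex\Lambda^q)^{1/q}.
\]
The squared length $S$ of a fiber is a sum of independent variables in $[0,\beta^2]$, so $\Ex e^{S/\beta^2}\le e^{2v^2/\beta^2}$. Hence $\mathbb P[\Lambda^2>2v^2+t\beta^2]\le3n^2e^{-t}$, and $(\Ex\Lambda^q)^{1/q}\le C(v+\beta\sqrt{\log n})$. Now apply Markov's inequality to $\|\cZ\|^q$.
\end{proof}

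\section{Proofs of Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Cut $[n]^3$ into $O(\log^3n)$ boxes $\prod_{t=1}^3[n_t,2n_t)$, where the $n_t$ are powers of two. Fix a box, and put $N=n_1n_2n_3$ and $n_*=\max_tn_t$. The restriction of $\widehat\T-\T$ to the box is $\cM\circ\T$, where $\cM$ is supported on the box and does not depend on $X$. It equals $-1$ where the discard rule applies, and $\mathbf 1[(i,j,k)\in\Omega]/p_{ijk}-1$ on the rest of the box.

For unit vectors $x,y,z$ supported on the three sides of the box,
\[
|(\cM\circ\T)(x,y,z)|\le\|\cM\|\sum_l\|x\circ X_l\|\,\|y\circ X_l\|\,\|z\circ X_l\|\le\|\cM\|\,a_{n_1}a_{n_2}a_{n_3}.
\]
The last step uses Cauchy--Schwarz and $\sum_l\|x\circ X_l\|^2=\sum_ix_i^2a_i^2\le a_{n_1}^2$.

If $N\le m$, every triple of the box is sampled and kept, so $\cM=0$. Let $N>m$, and put $\zeta=\sqrt N/m+\sqrt{n_*/m}$. We bound the two parts of $\cM$ separately. If the discard rule applies somewhere in the box, then $\zeta\ge1$, and that part has Frobenius norm at most $\sqrt N$. If the rule spares some triple, then $\zeta\le5$. Lemma~\ref{lem:tens} with $\beta=N/m$ and $v^2=n_*N/m$ bounds the spared part by $C\zeta\sqrt N\log^3n$. In all cases
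\[
\|\cM\|\le C\sqrt N\min\{1,\zeta\}\log^3n.
\]
So each box contributes at most $C\varepsilon_m(a)\log^3n$, and we sum over the boxes.

(b) Let $(n_1,n_2,n_3)$ attain the maximum in $\varepsilon_m(a)$, which we may assume is positive. Define $N>m$, $n_*$ and $\zeta$ as above. Restrict $\cS-\T$ to $[n_1]\times[n_2]\times[n_3]$, and multiply slice $i$ in direction $t$ by $a_{n_t}/a_i\le1$. This does not increase the norm. The result is $a_{n_1}a_{n_2}a_{n_3}\cE$, where $\cE=-1$ outside a set $A$ of at most $m/2$ triples.

It remains to show that $\|\cE\|\ge\sqrt N\min\{1,\zeta\}/6$, so assume $\|\cE\|\le\sqrt N/4$. Then the sum of all entries of $\cE$ is at least $-N/4$, and their sum over $A$ is at least $N/4$. Hence some entry is at least $N/(2m)$, and $\|\cE\|_F^2\ge N^2/(8m)$. One of the $N/n_*$ fibers in the longest direction then has squared length at least $Nn_*/(8m)$. Averaging these two lower bounds on $\|\cE\|$ gives $\|\cE\|\ge\zeta\sqrt N/6$.
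\end{proof}

\section{Proofs of Section~\ref{sec:comp}}\label{app:comp}

\subsection{Upper bound}

Fix $U,V,W$ and a model satisfying~\eqref{eq:cover}. Let $\TT$ be the span of the tensors $x\otimes y\otimes z$ in which at least two of $x,y,z$ lie in the column spans of $U,V,W$, respectively. Let $\Pi$ be the orthogonal projection onto $\TT$.

For unit vectors $x,y,z$, let $x^\perp,y^\perp,z^\perp$ be their components orthogonal to these spans, and let $\xi$ be the largest of the three lengths. If $\Pi\cE=0$, then
\begin{equation}\label{eq:perp}
|\cE(x,y,z)|=|\cE(x^\perp,y^\perp,z)+\cE(x^\perp,y-y^\perp,z^\perp)+\cE(x-x^\perp,y^\perp,z^\perp)|\le3\|\cE\|\xi^2.
\end{equation}

We use two sequences of weights,
\[
\omega_i=\min\{\sqrt{\ell_i},\,c_1/i\}\qquad\text{and}\qquad b_i=\sqrt{r/i}.
\]
Note that $\omega_i\le\sqrt{\ell_i}\le b_i$. For $g\in\{\omega,b\}$ put $\|\cY\|_g=\max|\cY_{ijk}|/(g_ig_jg_k)$. Let $[\cY]$ be the maximum of $\|\cY\|_b$, of the ratios $\|\cY(I,e_j,e_k)\|/(b_jb_k)$, and of the corresponding ratios in the other two directions.

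The following theorem is the main step. Its two supporting lemmas are in Section~\ref{app:supp}.

\begin{theorem}\label{thm:rep}
Let $\cK$ be a kernel for the model, and let $\Omega\sim\Harm(m)$ with $m$ as in~\eqref{eq:m}. Let $\overline\cC(x,y,z)=\cC(U^Tx,V^Ty,W^Tz)$ for a fixed tensor $\cC$ with $\|\cC\|\le1$. Suppose that $\cC$ is diagonal or that $\cK$ is nonnegative. Then, with probability at least $1-n^{-10}$, no nonzero element of $\TT$ vanishes on $\Omega$, and some $\cG$ supported on $\Omega$ satisfies
\[
\Pi\cG=\overline\cC\qquad\text{and}\qquad|\cG(x,y,z)|\le1-\frac{\eta}{4L}\xi^2\quad\text{for all unit }x,y,z.
\]
\end{theorem}

\begin{proof}
{\it Step 1: a dense tensor with small entries.} Let $P_s,P'_s,P''_s$ be the maps given by Lemma~\ref{lem:contr} for $U,V,W$. Write $\|Px\|^2=\sum_s\|P_sx\|^2$, and define
\[
\cY(x,y,z)=\sum_{s_1,s_2,s_3}\cK_{s_1s_2s_3}\,\cC(P_{s_1}x,P'_{s_2}y,P''_{s_3}z).
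\]
As in~\eqref{eq:cert}, $\cK(I,\sqrt\mu,\sqrt\mu)=\sqrt\mu$. So Lemma~\ref{lem:contr}(i) gives $\cY(x,Vy,Wz)=\cC(U^Tx,y,z)$. The same holds in the other directions, and therefore $\Pi\cY=\overline\cC$.

Next we claim that
\begin{equation}\label{eq:Y}
|\cY(x,y,z)|\le\|Px\|\,\|P'y\|\,\|P''z\|.
\end{equation}
If $\cK$ is nonnegative, bound each value of $\cC$ by the product of the lengths of its arguments, and use $\|\cK\|=1$. If $\cC$ is diagonal, then $\cY(x,y,z)=\sum_l\cC_{lll}\cK(x^{(l)},y^{(l)},z^{(l)})$, where $x^{(l)}=((P_sx)_l)_{s\le L}$ and likewise for $y$ and $z$. This is at most $\sum_l\|x^{(l)}\|\|y^{(l)}\|\|z^{(l)}\|$ in absolute value, and Cauchy--Schwarz gives~\eqref{eq:Y}.

From the definition of $\cY$, from~\eqref{eq:Y} and from parts (ii)--(iv) of Lemma~\ref{lem:contr}, we get
\begin{equation}\label{eq:start}
|\cY(x,y,z)|\le1-\frac{\eta}{2L}\xi^2\ \text{ for unit }x,y,z,\qquad\|\cY\|_\omega\le\frac{8\Phi(\cK)}{c_1^3},\qquad[\cY]\le(2/\eta)^{3/2}.
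\end{equation}
By~\eqref{eq:perp}, it is enough to find $\cG$ supported on $\Omega$ with
\begin{equation}\label{eq:goal}
\Pi(\cG-\cY)=0\qquad\text{and}\qquad\|\cG-\cY\|\le\eta/(12L).
\end{equation}
If $m\ge n^3$, all entries are sampled and we take $\cG=\cY$. So assume $m<n^3$, which by~\eqref{eq:m} implies $L/\eta\le n$.

{\it Step 2: injectivity.} The space $\TT$ is a sum of three subspaces whose projections commute. Hence
\[
\|\Pi(e_i\otimes e_j\otimes e_k)\|_F^2\le\ell_j\ell_k+\ell_i\ell_k+\ell_i\ell_j\le\frac{3nr^2}{ijk}.
\]
The operator $\Pi R_\Omega\Pi-\Pi$ is a sum of independent centered rank-one terms, and the terms with $p_{ijk}=1$ vanish. Lemma~\ref{lem:bern} applies with $B=1$ and $\rho=3nr^2/m$. It gives $\|\Pi R_\Omega\Pi-\Pi\|\le1/2$, which proves the first assertion.

{\it Step 3: golfing.} Let $J=\lceil30\log n\rceil$ and $m'=m/J$. The union of $J$ independent samples $\Omega_1,\dots,\Omega_J\sim\Harm(m')$ contains each triple independently with probability at most $p_{ijk}$. We may therefore assume that it lies in $\Omega$. With $\mathcal A$ as in Lemma~\ref{lem:round}, put
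\[
\cY^0=\cY,\qquad\cZ^t=\cY^{t-1}-R_{\Omega_t}(\cY^{t-1}),\qquad\cY^t=\mathcal A\cZ^t,
\]
where $R_{\Omega_t}$ uses the probabilities of $\Harm(m')$. Apply that lemma in each round, conditionally on the earlier rounds. Together with~\eqref{eq:start} it gives
\[
[\cY^t]\le2^{-t}(2/\eta)^{3/2},\qquad\|\cZ^t\|\le C2^{-t}\log^3(n)\Big(\frac{\Phi(\cK)}{m'}+\eta^{-3/2}\sqrt{\frac{nr^2}{m'}}\Big).
\]
Let $\mathcal H=R_\Omega(\Pi R_\Omega\Pi)^{-1}\Pi\cY^J$, with the inverse taken on $\TT$. Then $\Pi\mathcal H=\Pi\cY^J$. The tensor
\[
\cG=\mathcal H+\sum_{t=1}^JR_{\Omega_t}(\cY^{t-1})=\cY+\sum_{t=1}^J(\mathcal A\cZ^t-\cZ^t)+(\mathcal H-\cY^J)
\]
is supported on $\Omega$, and $\Pi(\cG-\cY)=0$ because $\Pi\mathcal A=\Pi$.

The sum on the right has norm at most $6\eta^{-3}\sum_t\|\cZ^t\|$. By~\eqref{eq:m} this is at most $\eta/(24L)$. For the last term we use $1/p_{ijk}\le n^3$ and $b_i\le\sqrt n$:
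\[
\|\mathcal H-\cY^J\|_F\le3n^3\|\cY^J\|_F\le3n^6[\cY^J]\le\eta/(24L).
\]
This proves~\eqref{eq:goal}. The total failure probability is at most $n^{-20}+Jn^{-15}\le n^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first choose $\cC$ with $\|\cC\|\le1$ and $\langle\overline\cC,\T\rangle=\|\T\|_*$. If $\T$ is orthogonal, let $U,V,W$ be its factor matrices and let $\cC$ be diagonal with unit entries. In general, restrict a norming functional of $\T$ to the three column spans. Let $\cG$ be given by Theorem~\ref{thm:rep}.

Let $\Delta\ne0$ vanish on $\Omega$. Then $\Delta\notin\TT$. Let $\cE$ be the positive multiple of $\Delta-\Pi\Delta$ with $\|\cE\|=\eta/(12L)$. By~\eqref{eq:perp}, $\|\cG+\cE\|\le1$. Since $\T\in\TT$ and $\langle\cG,\Delta\rangle=0$,
\[
\|\T+\Delta\|_*\ge\langle\cG+\cE,\T+\Delta\rangle=\|\T\|_*+\langle\cE,\Delta\rangle>\|\T\|_*.\qedhere
\]
\end{proof}

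\subsection{Supporting lemmas}\label{app:supp}

The first lemma maps the span of $U$ isometrically onto copies of the model. It moves mass only towards costlier levels, and it strictly contracts all directions outside the span.

\begin{lemma}\label{lem:contr}
Let $U\in\R^{n\times q}$ have orthonormal columns, with $\|U^i\|^2\le\ell_i$, and suppose that~\eqref{eq:cover} holds. Then there are matrices $P_1,\dots,P_L\in\R^{q\times n}$ and $F\in\R^{n\times n}$ such that
\begin{itemize}
\item[(i)] $P_sU=\sqrt{\mu_s}\,I$ and $\sum_s\sqrt{\mu_s}\,P_s=U^T$;
\item[(ii)] $\sum_s\|P_sx\|^2\le\|x\|^2-\frac\eta L\|x^\perp\|^2$ for all $x$;
\item[(iii)] $\|P_se_i\|\le2c_s\omega_i/(c_1\sqrt{\mu_s})$;
\item[(iv)] $\sum_s\|P_se_i\|^2\le2b_i^2/\eta$;
\item[(v)] $F$ is an oblique projection onto the span of $U$, with $\|F\|\le1/\eta$ and $\|Fe_i\|\le2\omega_i/\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
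Put $c_0=0$ and $A_s=\{i:2c_{s-1}<i\sqrt{\ell_i}\le2c_s\}$. These sets partition $[n]$, because $E_L$ is empty by~\eqref{eq:cover}. Let $D_s$ be the coordinate projection onto $A_s$, and define
\[
Q_s=\tau_{s+1}I-\sum_{t>s}U^TD_tU,\qquad M_s=Q_{s-1}+U^TD_sU=Q_s+\mu_sI.
\]
Then $Q_0=Q_L=0$. For $s\ge1$ we have $\bigcup_{t>s}A_t\subseteq E_s$, so~\eqref{eq:cover} gives
\[
Q_s\succeq\eta\tau_{s+1}I\qquad\text{and}\qquad M_s\succeq\eta\tau_sI.
\]
Given $x$, put $z_0=0$ and define $z_s$ and $P_s$ by
\begin{equation}\label{eq:rec}
M_sz_s=Q_{s-1}z_{s-1}+U^TD_sx,\qquad P_sx=\sqrt{\mu_s}\,z_s.
\end{equation}

(i) If $x=Uy$, then $z_s=y$ for all $s\ge1$ by induction. For general $x$, summing~\eqref{eq:rec} over $s$ gives $\sum_s\mu_sz_s=U^Tx$.

(ii) Write $\|z\|_Q^2=z^TQz$. Expanding the squares and using~\eqref{eq:rec}, we find
\begin{equation}\label{eq:energy}
\|z_s-z_{s-1}\|_{Q_{s-1}}^2+\|D_s(x-Uz_s)\|^2=\|z_{s-1}\|_{Q_{s-1}}^2-\|z_s\|_{Q_s}^2+\|D_sx\|^2-\|P_sx\|^2.
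\end{equation}
So the left sides sum to $\Gamma:=\|x\|^2-\sum_s\|P_sx\|^2$. Now write $x-Uz_1$ as a sum of $L$ vectors,
\[
x-Uz_1=\Big(\sum_sD_s(x-Uz_s)\Big)+\sum_{t=2}^L\Big(\sum_{s\ge t}D_s\Big)U(z_t-z_{t-1}).
\]
The vector indexed by $t$ has squared length at most $\tau_t\|z_t-z_{t-1}\|^2\le\eta^{-1}\|z_t-z_{t-1}\|^2_{Q_{t-1}}$. Thus the $L$ squared lengths sum to at most $\Gamma/\eta$. It follows that $\|x^\perp\|^2\le\|x-Uz_1\|^2\le L\Gamma/\eta$.

(iii) Let $x=e_i$ with $i\in A_t$. Then $z_s=0$ for $s<t$, and $\|M_tz_t\|=\|U^i\|\le\sqrt{\ell_i}$. For $s\ge t$ we have $M_{s+1}z_{s+1}=(I-\mu_sM_s^{-1})M_sz_s$, and $0\preceq\mu_sM_s^{-1}\preceq I$. Hence $\mu_s\|z_s\|\le\|M_sz_s\|\le\sqrt{\ell_i}$, that is, $\|P_se_i\|\le\sqrt{\ell_i/\mu_s}$. Finally, for $s\ge t$ we have $\sqrt{\ell_i}\le2c_s/i$, and so $\sqrt{\ell_i}\le2c_s\omega_i/c_1$.

(iv) Keep $x=e_i$ with $i\in A_t$. Summing~\eqref{eq:energy} over $s>t$ gives $\sum_{s>t}\|P_se_i\|^2\le\|z_t\|^2_{Q_t}$. Therefore
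\[
\sum_s\|P_se_i\|^2\le\|z_t\|_{M_t}^2\le\frac{\ell_i}{\eta\tau_t}.
\]
It remains to show that $i\ell_i\le2r\tau_t$. This is clear for $t=1$. For $t\ge2$, every integer $j\in[i/2,i]$ has $j\sqrt{\ell_j}>c_{t-1}$. So $i\ell_i/2\le\ell(E_{t-1})\le r\tau_t$.

(v) Take $F=UM_1^{-1}U^TD_1$, and recall that $M_1=U^TD_1U\succeq\eta I$. Then $FU=U$ and $\|F\|\le1/\eta$. The column $Fe_i$ vanishes unless $i\in A_1$, and in that case $\|Fe_i\|\le\sqrt{\ell_i}/\eta\le2\omega_i/\eta$.
\end{proof}

The second lemma is one round of golfing. The orthogonal projection $\Pi$ would spread the error over entries that we can rarely afford to sample, so we use an oblique substitute.

\begin{lemma}\label{lem:round}
Let $F,F',F''$ be given by Lemma~\ref{lem:contr}(v) for $U,V,W$, and define
\[
(\mathcal A\cZ)(x,y,z)=\cZ(x,F'y,F''z)+\cZ(Fx,y,F''z)+\cZ(Fx,F'y,z)-2\cZ(Fx,F'y,F''z).
\]
Then $\Pi\mathcal A=\Pi$ and $\|\mathcal A\cZ\|\le5\eta^{-3}\|\cZ\|$. Moreover, fix a tensor $\cY$, let $\Omega'\sim\Harm(m')$ with $m'\ge C\eta^{-6}nr^2\log n$, and put $\cZ=\cY-R_{\Omega'}(\cY)$. With probability at least $1-n^{-15}$,
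\[
\|\mathcal A\cZ\|_\omega\le\tfrac12\|\cY\|_\omega,\qquad[\mathcal A\cZ]\le\tfrac12[\cY],\qquad\|\cZ\|\le C\log^3(n)\Big(\frac{c_1^3\|\cY\|_\omega}{m'}+[\cY]\sqrt{\frac{nr^2}{m'}}\Big).
\]
\end{lemma}

\begin{proof}
If two of the arguments lie in their spans, then $(\mathcal A\cZ)(x,y,z)=\cZ(x,y,z)$. This shows that $\Pi\mathcal A=\Pi$. The norm bound follows from Lemma~\ref{lem:contr}(v).

Put $\rho=nr^2/m'$. The entries of $\cZ$ are independent and centered, and they vanish where the sampling probability is $1$. With $\lambda_{ijk}=ijk/m'$ we therefore have
\[
|\cZ_{ijk}|\le\lambda_{ijk}|\cY_{ijk}|,\qquad\Ex\cZ_{ijk}^2\le\lambda_{ijk}\cY_{ijk}^2.
\]
Since $i\le n$ and $r\le n$, we also have
\begin{equation}\label{eq:lam}
\lambda_{ijk}b_j^2b_k^2\le\rho,\qquad\lambda_{ijk}b_i^2b_j^2b_k^2\le\rho,\qquad\lambda_{ijk}\omega_i\omega_j\omega_k\le c_1^3/m',
\end{equation}
and the same with the indices permuted. The bound on $\|\cZ\|$ is now Lemma~\ref{lem:tens} with $\beta=c_1^3\|\cY\|_\omega/m'$ and $v^2=\rho[\cY]^2$.

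Fix unit vectors $u,v,w$ in the spans of $U,V,W$. Their $i$-th coordinates are at most $b_i$ in absolute value. Let $g\in\{\omega,b\}$ and $\gamma=C\sqrt{\rho\log n}$. We claim that each of the following holds with probability at least $1-n^{-20}$:
\begin{align}
|\cZ(e_i,v,w)|&\le\gamma\|\cY\|_g\,g_i,&|\cZ(u,v,w)|&\le\gamma\|\cY\|_g,\label{eq:ent}\\
\|\cZ(I,v,w)\|&\le\gamma[\cY],&\|U^T\cZ(I,e_j,w)\|&\le\gamma[\cY]\,b_j.\label{eq:fib}
\end{align}
Each is Lemma~\ref{lem:bern}, with $B$ equal to the coefficient of $\gamma$. We check its hypotheses using~\eqref{eq:lam}.
\begin{itemize}
\item In the first, $|\cY_{ijk}|\le Bb_jb_k$. So each term $\cZ_{ijk}v_jw_k$ is at most $B\rho$, and the variance is at most $B^2\rho\sum_{jk}v_j^2w_k^2=B^2\rho$.
\item The second is the same, with $|\cY_{ijk}|\le Bb_ib_jb_k$.
\item In the third, $\sum_i\cY_{ijk}^2\le B^2b_j^2b_k^2$. So each term $\cZ_{ijk}v_jw_ke_i$ has length at most $B\rho$, and the variance is again at most $B^2\rho$.
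\item In the fourth, $|\cY_{ijk}|\le Bb_ib_k$, so each term $\cZ_{ijk}w_kU^i$ has length at most $B\rho$. Since $\lambda_{ijk}\|U^i\|^2\le rjk/m'$ and $\sum_i\cY_{ijk}^2\le B^2r/k$, the variance is at most $B^2(jr^2/m')\sum_kw_k^2\le B^2\rho$.
\end{itemize}
Take a union bound over $i,j$, over the permutations of the three directions, and over the normalized nonzero columns $u,v,w$ of $F,F',F''$. This involves $O(n^3)$ events.

The $i$-th columns of $F,F',F''$ have length at most $2g_i/\eta$. So~\eqref{eq:ent} gives $\|\mathcal A\cZ\|_g\le28\eta^{-3}\gamma\|\cY\|_g$. A fiber of $\mathcal A\cZ$ has the form
\[
(\mathcal A\cZ)(I,e_j,e_k)=(I-2F^T)\cZ(I,F'e_j,F''e_k)+F^T\cZ(I,e_j,F''e_k)+F^T\cZ(I,F'e_j,e_k).
\]
Since $\|F^Tx\|\le\|U^Tx\|/\eta$, \eqref{eq:fib} bounds its length by $16\eta^{-3}\gamma[\cY]b_jb_k$. The other directions are the same. Finally, the assumption on $m'$ gives $28\eta^{-3}\gamma\le1/2$.
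\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\it Step 1: the term $nr^2$.} This is the hidden block argument of~\cite{CT}. Scan the indices, closing a group whenever its $\ell$-mass reaches $1$. Each group has mass below $2$, and the remainder has mass below $1$. So there are $g\ge r/3$ groups.

Let $x=\sqrt{\ell/r}$, and let $y,z$ be the normalized restrictions of $\sqrt\ell$ to two independent uniform groups. Then $x\otimes y\otimes z\in\cO(\ell)$. If $\Omega$ supports a certificate, then by~\eqref{eq:cert} it has at least $n$ triples in $[n]\times\operatorname{supp}y\times\operatorname{supp}z$. Taking expectations gives $\Ex|\Omega|/g^2\ge n/2$, so $\opt(\ell)\ge nr^2/18$.

{\it Step 2: a step function below $\ell$.} Let $\eta=\delta/6$. Cut $[n]$ into intervals, starting from $n$. The interval $B$ with right end $\nu$ consists of all $j\le\nu$ with $(1+\eta)(j-1)\ge\nu-1$. Then $|B|\ge1$ and $|B|>(\nu-1)\eta/(1+\eta)$, so $|B|\ge\eta\nu/2$. There are therefore $O(\log(n)/\eta)$ intervals. Give $B$ the weight $w(B)=|B|\ell_\nu$ and the cost $c(B)=2\nu\sqrt{\ell_\nu}$.

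We claim that for every $c\ge0$,
\begin{equation}\label{eq:dom}
\ell(\{i:i\sqrt{\ell_i}>c\})\le(1+\eta)\sum_{B:\,c(B)>c}w(B).
\end{equation}
For a real $t\in(0,n]$ let $i=\lceil t\rceil$ and $j=\lceil t/(1+\eta)\rceil$. Assign $t$ to the interval $B$ containing $j$, and let $\nu$ be its right end. Then $\nu-1\le(1+\eta)(j-1)<t\le2j$, so $\nu\le i\le2\nu$. Hence $\ell_i\le\ell_\nu$ and $i\sqrt{\ell_i}\le c(B)$. The points assigned to $B$ have measure at most $(1+\eta)|B|$. Integrating over $t$ gives~\eqref{eq:dom}.

{\it Step 3: the model.} By~\eqref{eq:dom} with $c=0$, the total weight is at least $1/(1+\eta)$. Select intervals in order of decreasing cost until their weight first reaches $1/(1+\delta)$. If it then exceeds $1/(1+\delta)+\eta$, reduce the last weight so that the total equals this value. A reduced weight is still larger than $\eta$. The resulting total $\Sigma$ satisfies
\[
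1/(1+\delta)\le\Sigma\le1/(1+\delta)+\eta\le1-2\eta.
\]
List the selected intervals in reverse order as $B_1,\dots,B_L$, with right ends $\nu_s$, weights $w_s$ and costs $c_s$. Put $\mu_s=w_s/\Sigma$. Every interval of cost above $c_s$ is among $B_{s+1},\dots,B_L$, and its weight was not reduced. So~\eqref{eq:dom} gives
\[
\ell(E_s)\le(1+\eta)\Sigma\tau_{s+1}\le(1-\eta)\tau_{s+1},
\]
which is~\eqref{eq:cover2}.

{\it Step 4: the kernel.} Let $N_s=\lceil w_s/\ell_{\nu_s}\rceil\le|B_s|$. Rounding occurs only for a reduced weight, which exceeds $\eta\ge\eta\ell_{\nu_s}$. Hence $N_s\le2\mu_s/(\eta\ell_{\nu_s})$.

Let $x^s$ be the normalized indicator of a uniform $N_s$-subset of $B_s$, and let $x=\sum_s\sqrt{\mu_s}\,x^s$. This is a unit vector. For $i\in B_s$,
\begin{equation}\label{eq:mean}
x_i^2\le\frac{\mu_s}{N_s}\le\frac{\ell_{\nu_s}}{\Sigma}\le(1+\delta)\ell_i,\qquad
\frac{c_s}{\sqrt{\mu_s}}\,\Ex x^s_i=\frac{c_s\sqrt{N_s}}{\sqrt{\mu_s}\,|B_s|}\le6\eta^{-3/2}.
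\end{equation}
Let $y,z$ be independent copies of $x$. Independently, draw $\Omega$ from a scheme attaining $\opt((1+\delta)\ell)$. With probability at least $1/2$, $\Omega$ supports a certificate $\cG$ for $x\otimes y\otimes z$.

The families $(x^s)$, $(y^s)$ and $(z^s)$ are orthonormal. So on this event $\cK_{s_1s_2s_3}=\cG(x^{s_1},y^{s_2},z^{s_3})$ is a kernel. Since $|\cG_{ijk}|\le1$,
\[
\Phi(\cK)\le\sum_{(i,j,k)\in\Omega}\ \sum_{s_1,s_2,s_3}\frac{c_{s_1}c_{s_2}c_{s_3}}{\sqrt{\mu_{s_1}\mu_{s_2}\mu_{s_3}}}\,x^{s_1}_iy^{s_2}_jz^{s_3}_k.
\]
The right side is nonnegative. The $B_s$ are disjoint, so by~\eqref{eq:mean} its expectation is at most $216\eta^{-9/2}\Ex|\Omega|$. Some outcome in the event therefore gives a kernel with $\Phi(\cK)\le432\eta^{-9/2}\Ex|\Omega|$.
\end{proof}

\section{Proofs of Section~\ref{sec:sur}}

\begin{proof}[Proof of Theorem~\ref{thm:sur}]
First assume the hypotheses of Theorem~\ref{thm:upper}. We have $\|\T\|=\sigma_{\max}$. Apply Theorem~\ref{thm:rep} to the diagonal tensor $\cC$ with entries $\sigma_l/\sigma_{\max}$, and put $\cS=\sigma_{\max}\cG$. Then $\Pi\cS=\T$. So $\cS$ and $\T$ agree whenever two arguments lie in the spans of the factors, which gives the singular vector equations.

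On unit vectors $|\cS(x,y,z)|\le\sigma_{\max}$, with strict inequality unless $\xi=0$. The same is true of $\T$, and the two forms coincide when $\xi=0$. Hence they have the same norm and the same maximizers, and so the same best rank-one approximations.

By~\eqref{eq:cert}, the exact surrogates of a unit rank-one tensor are precisely its certificates. The lower bounds in Theorem~\ref{thm:lower} and in Claims~\ref{cl:flat}--\ref{cl:power} use only that $\Omega$ supports certificates for rank-one tensors of the class. They therefore hold for $\sur$. The upper bounds in those claims follow from the first part of this proof. So does the case $m\ge(\log n/\delta)^C\sur((1+\delta)\ell)$, with the model and kernel supplied by Theorem~\ref{thm:lower} for $\sur$.
\end{proof}

\end{document}
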